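\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\variation}{\mathrm{Variation}}

\title{Dynamic Regret of Adam via a One-Step Identity:\\ Just Square the Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahn, Zhang, Kook and Dai (2024) identified the Adam optimizer with a discounted version of Follow-the-Regularized-Leader (FTRL) and bounded its dynamic regret. The known routes to their theorem first prove a static regret bound, with a separate treatment of large losses, and then convert it into a discounted and finally a dynamic bound. In this work, we give a direct proof. Squaring the update rule expresses the loss of each round as a potential difference plus an error, and this error contains the increment of Adam's denominator as a factor. The total loss therefore telescopes, however large the individual losses are. The same identity gives the bounded-domain theorem and the complete adaptive theorem, with smaller constants than before. The proofs invoke no outside result.
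\end{abstract}

\section{Introduction}

Let $v_1,\dots,v_T\in\mathbb R$ be the stochastic gradients that an optimizer observes in one coordinate. Fix $\alpha>0$ and $\beta\in(0,1]$, and consider the increments
\begin{equation}\tag{$\beta$-FTRL}\label{ftrl}
\Delta_t=-\alpha\,\frac{m_t}{s_t},\qquad
m_t=\sum_{k=1}^t\beta^{t-k}v_k,\qquad
s_t=\sqrt{\sum_{k=1}^t(\beta^{t-k}v_k)^2},
\end{equation}
where $0/0=0$, so that $m_0=s_0=\Delta_0=0$. This is Adam \citep{kingma} with moment parameters $\beta$ and $\beta^2$, without bias correction or a stabilizing constant.

In the framework of \citet{cmo}, increments are judged as the predictions of an online learner that pays $v_t\Delta_{t-1}$ in round $t$. The progress of the optimizer is then governed by the \emph{dynamic regret}
\[
R_T(u_{0:T-1})=\sum_{t=1}^T v_t(\Delta_{t-1}-u_{t-1})
\]
against a comparator sequence $u_0,\dots,u_{T-1}$. The main theorem of \citet{azkd} bounds this quantity for \ref{ftrl}. They state it for an unbounded domain (their Theorem~3.1), for a bounded domain (Theorem~3.2), and in a complete adaptive form (Theorem~B.4).

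Their proof refines the static regret analysis of scale-free FTRL \citep{op} using the gradient clipping of \citet{cutkosky}. It then rescales the losses and applies a discounted-to-dynamic conversion. Later work has reworked the individual stages. \citet{nguyen} replaces gradient clipping by a case analysis, and \citet{xie} state the conversion without partitions and make it modular. Together these give the shortest route we know of, and it still rests on a static regret theorem that treats large and small losses differently.

\subsection{Our Approach and Main Results}

We compute the loss of a single round exactly, before bounding anything.
\begin{itemize}
\item (Section~\ref{sec:identity}:) The loss is a potential difference plus an error, and \textbf{the error has $s_t-\beta s_{t-1}$ as a factor}. The remaining factor is at most $\alpha+|\Delta_{t-1}|$, whatever the size of $v_t$.
\item (Section~\ref{sec:dynamic}:) The unbounded-domain theorem follows by \textbf{bounding the learner and the comparator separately}, in one line each. No static or discounted regret bound is needed.
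\item (Appendix~\ref{app:general}:) Keeping the potential term gives the adaptive and the bounded-domain theorems. The constants $\sqrt2$ and $2$ of the adaptive theorem drop to $(1+\sqrt2)/2$ and $1$.
\end{itemize}

\section{The Loss of Discounted-FTRL Telescopes}\label{sec:identity}

Write $r_t=\beta s_{t-1}$. The definitions of $m_t$ and $s_t$ amount to the recursions
\begin{equation}\label{eq:rec}
v_t=m_t-\beta m_{t-1},\qquad v_t^2=s_t^2-r_t^2 .
\end{equation}

\subsection{Basics of Discounted Sums}

Set $\lambda_t=1-\beta$ for $t<T$, and $\lambda_T=1$. For every sequence with $z_0=0$,
\begin{equation}\label{eq:tel}
\sum_{t=1}^T(z_t-\beta z_{t-1})=\sum_{t=1}^T\lambda_tz_t=\beta z_T+(1-\beta)\sum_{t=1}^Tz_t .
\end{equation}
Likewise, substituting $v_t=m_t-\beta m_{t-1}$ and collecting the coefficient of each $m_t$ gives
\begin{equation}\label{eq:abel}
-\sum_{t=1}^Tv_tu_{t-1}=-\sum_{t=1}^T\lambda_tm_tu_{t-1}+\beta\sum_{t=1}^{T-1}m_t(u_t-u_{t-1}).
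\end{equation}

\subsection{Squaring the Update}

Define the \emph{error} of round $t$ by
\begin{equation}\label{eq:eps}
\eps_t=\frac{s_t-r_t}{s_t}\left(\frac{\alpha(s_t+r_t)}{2}+v_t\Delta_{t-1}-\frac{r_t\Delta_{t-1}^2}{2\alpha}\right).
\end{equation}
Since $0\le r_t\le s_t$ and $|v_t|\le s_t$, the parenthesis is at most $(\alpha+|\Delta_{t-1}|)s_t$. Hence
\begin{equation}\label{eq:crude}
\eps_t\le(\alpha+|\Delta_{t-1}|)\,(s_t-\beta s_{t-1}).
\end{equation}

\begin{proposition}[\textbf{One-step identity}]\label{prop:identity}
Let $\Phi_t=s_t\Delta_t^2/(2\alpha)$. In every round, \ref{ftrl} satisfies
\[
v_t\Delta_{t-1}+\Phi_t-\beta\Phi_{t-1}=\eps_t .
\]
\end{proposition}

\begin{proof}
If $s_t=0$, then $v_t=s_{t-1}=0$ and all terms vanish. Otherwise, write $v,r,s$ for $v_t,r_t,s_t$ and $x$ for $\Delta_{t-1}$. The first recursion in \eqref{eq:rec} says that $s\Delta_t=rx-\alpha v$. So the left side is
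\begin{equation}\label{eq:square}
vx+\frac{(rx-\alpha v)^2}{2\alpha s}-\frac{rx^2}{2\alpha}
=\frac{\alpha v^2}{2s}+\frac{s-r}{s}\left(vx-\frac{rx^2}{2\alpha}\right)=\eps_t ,
\end{equation}
where we expanded the square and then used $v^2=(s-r)(s+r)$.
\end{proof}

Both \eqref{eq:crude} and \eqref{eq:square} hold for any real value of $\Delta_{t-1}$, so they also apply on a bounded domain.

\subsection{Comparison with Previous Approaches}

The usual FTRL analysis charges round $t$ the stability term $\alpha v_t^2/(2r_t)$. For $r_t>0$, this is exactly the maximum of \eqref{eq:eps} over all real values of $\Delta_{t-1}$. Its denominator omits the current loss, so it is too large when $|v_t|\gg r_t$. This ``off-by-one'' problem is the main difficulty in the earlier proofs.
\begin{itemize}
\item \citet{azkd} apply strong convexity to an auxiliary sequence of clipped losses. They then bound the sum of the stability terms and the sum of the clipping errors.
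\item \citet{op} and \citet{nguyen} prove two stability estimates, take their minimum, and sum it by a case analysis on $|v_t|/r_t$. The second estimate of Orabona and P\'al is the closest predecessor of \eqref{eq:crude}. It contains the difference of two consecutive step sizes. They bound this difference by the larger step size, which gives up the factor $(s_t-r_t)/s_t$.
\end{itemize}
Once that factor is kept, the single estimate \eqref{eq:crude} covers every round. It is also already in the form that \eqref{eq:tel} sums, so nothing has to be rescaled or converted.

Our other ingredients are known. The potential $\Phi_t$ is the classical conjugate potential of dual averaging \citep{nesterov}, and exact expansions of a squared gradient sum appear, for example, in \citet{dm}. Equations \eqref{eq:tel} and \eqref{eq:abel} are summation by parts, which also underlies the conversions of \citet{azkd} and \citet{xie}.

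\section{Dynamic Regret without Static Regret}\label{sec:dynamic}

We now state Theorems~3.1 and~3.2 of \citet{azkd}, with explicit constants in place of their $\mathcal O(\cdot)$. The adaptive form is Theorem~\ref{thm:adaptive}. Let
\[
G=\max_{1\le t\le T}|v_t|,\qquad
P=\sum_{t=1}^{T-1}|u_t-u_{t-1}|,\qquad
M_\beta=\max_{1\le t\le T}\frac{|m_t|}{s_t}.
\]

\begin{theorem}[\textbf{Unbounded domain}]\label{thm:unbounded}
Let $\beta<1$. For all losses $v_{1:T}$ and all comparators with $|u_t|\le\alpha M_\beta$, \ref{ftrl} satisfies
\[
R_T(u_{0:T-1})\le\frac{(3\alpha M_\beta^2+M_\beta P)\,G}{\sqrt{1-\beta}}+3\sqrt{1-\beta}\;\alpha M_\beta^2GT .
\]
\end{theorem}

On the domain $[-D,D]$, the learner instead plays
\begin{equation}\tag{$\beta$-FTRL$_D$}\label{clip}
\Delta_t=\text{the point of $[-D,D]$ nearest to }-\alpha m_t/s_t .
\end{equation}

\begin{theorem}[\textbf{Bounded domain}]\label{thm:bounded}
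Let $\beta<1$ and $\alpha=D$. For all losses $v_{1:T}$ and all comparators with $|u_t|\le D$, \ref{clip} satisfies
\[
R_T(u_{0:T-1})\le\frac{5DG}{2\sqrt{1-\beta}}+\frac{GP}{1-\beta}+\frac52\sqrt{1-\beta}\;DGT .
\]
\end{theorem}

Theorem~\ref{thm:bounded} is proved in Appendix~\ref{app:bounded}. The square roots in both bounds come from a geometric series. For $\beta<1$ we have $s_t^2\le G^2/(1-\beta^2)$ and $\sum_t\lambda_t\le1+(1-\beta)T$, so
\begin{equation}\label{eq:geo}
s_t\le\frac{G}{\sqrt{1-\beta}},\qquad
\sum_{t=1}^T\lambda_ts_t\le\frac{G}{\sqrt{1-\beta}}+\sqrt{1-\beta}\;GT .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:unbounded}}

We may assume that some loss is nonzero. At the first such round $|m_t|=s_t$, so $M_\beta\ge1$.
\begin{enumerate}
\item \textbf{The learner.} Sum Proposition~\ref{prop:identity} and \eqref{eq:crude} using \eqref{eq:tel}. Since $\Phi_t\ge0$ and $|\Delta_{t-1}|\le\alpha M_\beta$,
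\[
\sum_{t=1}^Tv_t\Delta_{t-1}=\sum_{t=1}^T\eps_t-\sum_{t=1}^T\lambda_t\Phi_t\le\alpha(1+M_\beta)\sum_{t=1}^T\lambda_ts_t .
\]
\item \textbf{The comparator.} Insert $|m_t|\le M_\beta s_t$ and $|u_{t-1}|\le\alpha M_\beta$ into \eqref{eq:abel}:
\[
-\sum_{t=1}^Tv_tu_{t-1}\le\alpha M_\beta^2\sum_{t=1}^T\lambda_ts_t+M_\beta P\max_{t\le T}s_t .
\]
\end{enumerate}
Add the two bounds, and use $1+M_\beta+M_\beta^2\le3M_\beta^2$ and \eqref{eq:geo}. \qed

\section{Conclusion and Discussion}

The dynamic regret bounds of \citet{azkd} follow from expanding one square and summing. The argument suggests two further questions.
\begin{itemize}
\item \textbf{What the bounds measure.} The second step above does not involve the learner, so even the learner that always plays $0$ obeys the bound of Theorem~\ref{thm:unbounded}. The gain from momentum lies in the term $-\sum_t\lambda_t\Phi_t$, which that proof discards and the appendix uses. It may be useful to study this term directly for stochastic gradients.
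\item \textbf{Unrelated moment parameters.} The factorization in \eqref{eq:square} uses the same $\beta$ in both recursions, as do the theorems reproved here. We leave open whether a similar identity shortens the two-parameter analyses of \citet{nguyen} and \citet{xie}.
\end{itemize}

\appendix

\section{Adaptive analysis on both domains}\label{app:general}

We treat \ref{clip} for every $D\in(0,\infty]$, where $D=\infty$ means \ref{ftrl}. Let
\[
\kappa=\frac{1+\sqrt2}{2},\qquad
A_t=\max_{1\le k\le t}|\Delta_k|,\qquad
G_t=\max_{1\le k\le t}\beta^{t-k}|v_k|,\qquad A_0=G_0=0 .
\]

\begin{theorem}[\textbf{Adaptive dynamic regret}]\label{thm:adaptive}
Let $\alpha>0$, $\beta\in(0,1]$ and $0\le U\le D$. For all losses $v_{1:T}$ and all comparators with $|u_t|\le U$,
\[
R_T(u_{0:T-1})\le\sum_{t=1}^T\lambda_t\left[\left(\frac{U^2}{2\alpha}+\kappa\alpha\right)s_t+A_tG_t\right]+\variation .
\]
Here
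\[
\variation=\inf\left\{\beta\sum_{i=1}^{N-1}m_{b_i}(\bar u_{i+1}-\bar u_i)+\sum_{i=1}^N\sum_{t=a_i}^{b_i}v_t(\bar u_i-u_{t-1})\right\},
\]
where $[a_1,b_1],\dots,[a_N,b_N]$ ranges over the partitions of $\{1,\dots,T\}$ into consecutive intervals, and each $\bar u_i$ ranges over $[-U,U]$.
\end{theorem}

By the last expression in \eqref{eq:tel}, Theorem~B.4 of \citet{azkd} is the case $D=\infty$ of this statement with $\sqrt2$ in place of $\kappa$ and $2A_tG_t$ in place of $A_tG_t$. Since $\kappa<\sqrt2$, it follows from Theorem~\ref{thm:adaptive}.

\subsection{Proof of Theorem~\ref{thm:adaptive}}

As before, within round $t$ we write $v,r,s,x$ for $v_t,r_t,s_t,\Delta_{t-1}$.

\paragraph{Step 1: Projection turns the identity into an inequality.}
The point $\Delta_t$ minimizes $q_t(u)=m_tu+s_tu^2/(2\alpha)$ over $|u|\le D$. Put $\Phi_t=-q_t(\Delta_t)$, which agrees with the earlier definition when $D=\infty$. We claim that
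\begin{equation}\label{eq:step}
v_t\Delta_{t-1}+\Phi_t-\beta\Phi_{t-1}\le\eps_t .
\end{equation}
If $s=0$, all terms vanish. Otherwise let $y=\Delta_t$. The minimality of $x$ gives $q_{t-1}'(x)(x-y)\le0$, that is, $\beta m_{t-1}(x-y)\le-rx(x-y)/\alpha$. Therefore
\begin{align*}
\Phi_t-\beta\Phi_{t-1}
&=\beta m_{t-1}(x-y)-vy+\frac{rx^2-sy^2}{2\alpha}\\
&\le\frac{2(rx-\alpha v)y-sy^2}{2\alpha}-\frac{rx^2}{2\alpha}
\le\frac{(rx-\alpha v)^2}{2\alpha s}-\frac{rx^2}{2\alpha},
\end{align*}
and \eqref{eq:square} gives \eqref{eq:step}.

\paragraph{Step 2: The potential pays for the comparator.}
Sum \eqref{eq:step} using \eqref{eq:tel}, and add \eqref{eq:abel}. For $|u|\le D$, the inequality $q_t(\Delta_t)\le q_t(u)$ reads $-\Phi_t-m_tu\le s_tu^2/(2\alpha)$. So every comparator sequence in $[-U,U]$ satisfies
\begin{equation}\label{eq:master}
R_T(u_{0:T-1})\le\sum_{t=1}^T\eps_t+\frac{U^2}{2\alpha}\sum_{t=1}^T\lambda_ts_t+\beta\sum_{t=1}^{T-1}m_t(u_t-u_{t-1}).
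\end{equation}
The last term may be replaced by $\variation$. Indeed, apply \eqref{eq:master} to the sequence $u'$ with $u'_{t-1}=\bar u_i$ for $t\in[a_i,b_i]$. Its only jumps are $u'_{b_i}-u'_{b_i-1}=\bar u_{i+1}-\bar u_i$ for $i<N$, and $R_T(u)=R_T(u')+\sum_tv_t(u'_{t-1}-u_{t-1})$. Now take the infimum.

\paragraph{Step 3: A finer bound on the error.}
To obtain the term $A_tG_t$, we charge the excess of $|v|$ over $r$ to the running maximum, an idea used by \citet{op} and \citet{cutkosky}. Let $d=G_t-\beta G_{t-1}\ge0$. Since $G_{t-1}\le s_{t-1}$, we have $|v|\le G_t\le r+d$. The number $h=\max\{|x|-\alpha/2,\,0\}$ is at most $|x|$ and at most $x^2/(2\alpha)$, so
\[
vx\le\frac{\alpha|v|}{2}+(r+d)h\le\frac{\alpha|v|}{2}+\frac{rx^2}{2\alpha}+d|x| .
\]
As $r+|v|\le\sqrt2\,s$, the parenthesis in \eqref{eq:eps} is at most $\kappa\alpha s+d|x|$. Its prefactor lies in $[0,1]$, and $|x|\le A_{t-1}\le A_t$. Hence
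\begin{equation}\label{eq:fine}
\eps_t\le\kappa\alpha(s_t-\beta s_{t-1})+(A_tG_t-\beta A_{t-1}G_{t-1}).
\end{equation}
By \eqref{eq:tel}, $\sum_t\eps_t\le\sum_t\lambda_t(\kappa\alpha s_t+A_tG_t)$. Together with Step~2, this proves the theorem. \qed

\subsection{Simplification for bounded domain: Theorem~\ref{thm:bounded}}\label{app:bounded}

Step~3 is not needed here. Take $\alpha=U=D$ in \eqref{eq:master}. Since $|\Delta_{t-1}|\le D$, \eqref{eq:crude} and \eqref{eq:tel} give $\sum_t\eps_t\le2D\sum_t\lambda_ts_t$. Also $|m_t|\le G/(1-\beta)$. Thus
\[
R_T(u_{0:T-1})\le\frac{5D}{2}\sum_{t=1}^T\lambda_ts_t+\frac{GP}{1-\beta},
\]
and \eqref{eq:geo} finishes the proof. \qed

\subsection{Static and discounted regret as by-products}

Although we did not use them, the intermediate regret bounds of \citet{azkd} have other applications, for example in \citet{ac}. To recover them, multiply \eqref{eq:step} and \eqref{eq:fine} by $\beta^{T-t}$ and sum. For $|u|\le D$, this gives
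\[
\sum_{t=1}^T\beta^{T-t}v_t(\Delta_{t-1}-u)
\le\kappa\alpha s_T+A_TG_T-\Phi_T-m_Tu
\le\left(\frac{u^2}{2\alpha}+\kappa\alpha\right)s_T+A_TG_T .
\]
This contains their Theorems~B.2 and~B.6 and, for $\beta=1$, their Theorem~A.1.

\end{document}
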